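# The Effective Sample Size of a Partial Order in Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

People often report their preferences as partial orders. Error bounds for learning the Plackett–Luce model from such data count only the relations that split the items into ordered blocks, and the value of a general partial order has remained unknown. We determine its entire Fisher information matrix, up to constants that depend only on the dynamic range of the utilities. Delete a largest antichain. Each remaining node contributes as much as one independent multinomial choice, multiplied by a squared logarithm of its average height. This gives an explicit effective sample size for every partial order, and the minimax rate for every data set with a well-connected comparison graph. For logistic or Laplace noise, the effective sample size is simply the number of items minus the width.

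## 1 Introduction

Voters, shoppers and judges seldom rank everything they see. They name a few favorites, sort items into tiers, or settle a sequence of matches. The result is a partially ordered set (poset), and rank aggregation has to turn many such posets into one vector of utilities.

Under the Plackett–Luce (PL) model, the achievable accuracy is well understood for pairwise comparisons, best choices and complete rankings [9, 21]. Khetan and Oh [17] posed the problem for general posets. They analyzed rank-breaking, which keeps only certain pairwise relations, and asked how much accuracy it gives up and how accuracy depends on the topology of the data. Both questions require knowing how much information the poset held in the first place. This is not evident from the likelihood, whose exact evaluation is #P-hard even when all utilities are equal [6]. We show that the information nevertheless has a simple description.

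**Problem formulation.** There are $d$ items, with utilities in
$$\Omega_b=\Big\{\theta\in\mathbb R^d:\sum_i\theta_i=0,\ |\theta_i|\le b\Big\},\qquad b>0 .$$
User $j\in[n]$ is offered a set $S_j$ of $\kappa_j\ge2$ items. She perceives $u_i=\theta_i^*+Z_i$, where the noise is standard Gumbel and independent across items and users. Let $\sigma_j(r)$ be her item of rank $r$. *Ranks are counted from the bottom*, so rank 1 is the worst.

The data collector fixes a topology, which is a poset $P_j$ on $\kappa_j$ nodes. Here $x<y$ means that $y$ is preferred. The user fills in the nodes uniformly at random among the ways consistent with her ranking. Equivalently, she draws an independent uniform linear extension $\tau:P_j\to[\kappa_j]$ and writes item $i_x=\sigma_j(\tau(x))$ at node $x$. If $e(P_j)$ is the number of linear extensions, a report $G$ has probability
$$\frac1{e(P_j)}\sum_{\sigma\text{ consistent with }G}\mathbb P_\theta(\sigma).$$
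Up to the constant factor, this is the likelihood in [17].

The model also covers any adaptive sequence of comparisons run on uniformly shuffled items, such as a knockout tournament. A leaf $P$ of the decision tree is reached with probability $e(P)/\kappa!$, whatever the ranking. Conditionally on that leaf, the report follows the model above.

**Rank-breaking.** Consistent rank-breaking uses only separators, which are non-minimal nodes comparable to every other node [3]. The effective sample size in [17] is the number $\ell_j$ of separators. Generalized rank-breaking [18] uses the ordered partitions implied by the poset. Both can discard almost everything. A knockout tournament on $\kappa\ge4$ items has one separator, and a set of disjoint matches has none. We will see that a tournament, or even its first round, is worth a constant fraction of a complete ranking.

**Algorithm.** The *average height* of a node $x$ of a poset on $\kappa$ nodes is
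$$h_x=\mathbb E\,\tau(x)/(\kappa+1).$$
Fix a small $\varepsilon=\varepsilon(b)>0$. Call $x$ *low* if $h_x<\varepsilon^2$, *high* if $h_x>1-\varepsilon$, and *middle* otherwise. Let $A_0$ be the set of maximal elements among the middle nodes. Assign the scores
$$f(x)=\begin{cases}h_x& x\text{ high},\\ 0& x\in A_0,\\ \log h_x&\text{otherwise.}\end{cases}\tag{1}$$
Let $T_j\in\mathbb R^d$ give each item of $S_j$ the score of its node, and all other items zero. Put $\Phi_j(\theta)=\mathbb E_\theta\langle T_j,u\rangle$. This function is convex, with gradient $\mathbb E_\theta T_j$. We solve
$$\widetilde\theta\in\arg\min_{\theta\in[-b,b]^d}\ \sum_j\big(\Phi_j(\theta)-\langle T_j,\theta\rangle\big),\tag{2}$$
and center $\widetilde\theta$ to obtain $\widehat\theta$. In words, we match observed Borda-type scores to their expectations.

**Contributions.** Theorem 1 determines the Fisher information of every poset, at every bounded parameter and in every direction. Theorems 2 and 3 turn it into finite-sample upper and lower bounds. Theorem 4 treats other noise distributions.

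**Notations.** The width $\mathrm{wd}(P)$ is the size of a largest antichain. We write $R=e^{2b}$, $\rho=\log(2\max_j\kappa_j)$ and $H[v]=v^\top Hv$. The matrix $\Pi$ projects orthogonally to the all-ones vector, and $\lambda_2$ denotes the second smallest eigenvalue. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $b$.

## 2 Effective Sample Size and the Graph Laplacian

**Definition.** Let $A$ be a largest antichain of $P$. The effective sample size of $P$ is
$$N(P)=\sum_{x\notin A}\omega(h_x),\qquad \omega(h)=h^{R-1}\log^2(e/h).$$

The sum has $\kappa-\mathrm{wd}(P)$ terms. Each is of order one unless its node lies near the bottom. By Theorem 1, the choice of $A$ matters only up to constants.

Put $N_j=N(P_j)$ and $N=\sum_jN_j$. We use the comparison graph of [17], with $N_j$ in place of $\ell_j$. Its Laplacian and rescaled spectral gap are
$$L=\sum_j\frac{N_j}{\kappa_j(\kappa_j-1)}\sum_{i<k\in S_j}(e_i-e_k)(e_i-e_k)^\top,\qquad \alpha=\frac{(d-1)\lambda_2(L)}{N}\in[0,1].$$

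## 3 Main Results

### 3.1 The Fisher Information of a Poset

Let $I_P(\theta)$ be the Fisher information of one report with topology $P$.

**Theorem 1.** *Let $P$ be any poset on $\kappa\ge2$ nodes, and let $A$ be any largest antichain. For all $\theta\in[-b,b]^\kappa$ and $v\in\mathbb R^\kappa$,*
$$v^\top I_P(\theta)\,v\ \asymp\ \sum_{x\notin A}\log^2(e/h_x)\,\mathrm{Var}_\theta(v_{i_x}).\tag{3}$$
*In particular, $\min_{\theta\in[-b,b]^\kappa}\lambda_2(I_P(\theta))\asymp N(P)/\kappa$.*

A single multinomial logit choice $i$ has information $\mathrm{Var}(v_i)$ in direction $v$. So the nodes outside $A$ behave like independent choices, however strongly the poset ties them together, and the nodes of $A$ add at most a constant factor. Lemma 5 gives the law of $i_x$ explicitly, up to constants. Summing (3) over users determines the Cramér–Rao bound for every design and every $\theta^*$.

### 3.2 Upper Bound on the Achievable Error

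**Theorem 2.** *For any offerings and topologies with $\alpha>0$, and any $\theta^*\in\Omega_b$,*
$$\frac1d\,\mathbb E\|\widehat\theta-\theta^*\|_2^2\lesssim\frac{\rho\,d}{\alpha N}.$$
*If $\alpha N\ge\rho^4d$, then also*
$$\frac1d\,\mathbb E\|\widehat\theta-\theta^*\|_1\lesssim\sqrt{\frac d{\alpha N}}.$$
*A randomized algorithm with expected running time polynomial in $n$ and $d$ attains the same bounds.*

### 3.3 Lower Bound for All Estimators

**Theorem 3.** *For any offerings and topologies with $d\ge4$ and $N\ge\rho^2d$,*
$$\inf_{\widehat\theta}\sup_{\theta^*\in\Omega_b}\frac1d\,\mathbb E\|\widehat\theta-\theta^*\|_1\gtrsim\sqrt{\frac dN}.$$

Suppose $\alpha$ is bounded below and $\alpha N\ge\rho^4d$. Then the minimax mean absolute error is of order $\sqrt{d/N}$, and the minimax mean squared error is $d/N$ up to the factor $\rho$.

### 3.4 Other Random Utility Models

The weight $\omega$ comes from the thin lower tail of the Gumbel law. It disappears when both tails are exponential.

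**Theorem 4.** *Suppose the noise has a known positive density whose logarithm is concave and Lipschitz, such as the logistic or Laplace density. Define $N$, $L$ and $\alpha$ using $N_j=\kappa_j-\mathrm{wd}(P_j)$. For $d\ge4$ and $\alpha>0$,*
$$\min\Big\{1,\frac dN\Big\}\lesssim\inf_{\widehat\theta}\sup_{\theta^*\in\Omega_b}\frac1d\,\mathbb E\|\widehat\theta-\theta^*\|_2^2\lesssim\frac d{\alpha^2N},$$
*where the constants may also depend on the density.*

## 4 The Role of the Topology of the Data

### 4.1 The Role of the Width

Let $s=\kappa-\mathrm{wd}(P)\ge1$. The $k$-th smallest average height is at least $k/(2\kappa+2)$. Hence at least half of the nodes outside $A$ have height at least $s/(8\kappa)$, and
$$s\,\omega(s/\kappa)\lesssim N(P)\lesssim s .$$
For $s\le\kappa/2$, the two ends are attained by the unordered bottom $s$ items and the unordered top $s$ items. Every poset of width at most $0.99\kappa$ has $I_P(\theta)\asymp\Pi$, as a complete ranking does. This includes perfect matchings and knockout tournaments.

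Position-$p$ ranking reveals the $p$-th best item and the set above it. For $p\le\kappa/2$ it has $N(P)\asymp p$. The bounds of [17] placed its value between $1$ and $p\log^2\kappa$.

### 4.2 The Role of the Position of the Nodes

A ranked list of the bottom $\ell\le\kappa/2$ items has
$$N(P)\asymp\ell\,(\ell/\kappa)^{R-1}\log^2(e\kappa/\ell).$$
This is the sharp form of the loss that [17] observed for separators near the bottom.

Their mean squared error bound is $d\log d/(\alpha_0^2\gamma^2\sum_j\ell_j)$. Here $\alpha_0$ is the gap of their graph, and $\gamma$ is the minimum of $(1-p/\kappa)^{\lceil2R\rceil-2}$ over separator positions $p$. Each separator has weight $\omega\ge\sqrt\gamma$. Even when only separators are counted, Theorem 2 therefore replaces $\alpha_0^2\gamma^2$ by $\alpha_0\sqrt\gamma$, in a bound on the expected error.

## 5 Related Work

The closest results are those of Khetan and Oh [17, 18], which build on the consistency theory of Azari Soufiani et al. [2, 3]. They concern ordered partitions. Ma et al. [19] evaluate the likelihood of an ordered partition by numerical integration, and Han and Xu [11] give asymptotic theory for full, marginal and quasi-likelihood estimators. Work on general coarse data [7, 15] states its rates in terms of how much information the coarsening preserves. Theorem 1 computes the local version of that quantity for posets.

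The program (2) is a simulated method of moments [20], written as the perturbed Fenchel–Young loss of Berthet et al. [4]. What is new is the choice of scores and the proof that they retain a constant fraction of the information.

Kahn and Kim [13] related the number of linear extensions to graph entropy. Fisher information behaves differently: a chain carries order $\kappa\log\kappa$ bits but has $N(P)\asymp\kappa$. We use Stanley's order polytope [22] and the log-concavity of its marginals, as in [14]. The relation between height differences and the window available to a node appears in Aires and Kahn [1]. Inequality (13) below is a relative of Hájek's variance inequality for monotone rank scores [10].

## 6 Discussion

The information in a poset is determined by a largest antichain and the average heights of the other nodes. Several limitations remain:

- We have not optimized the dependence on $b$.
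- The finite-sample bounds match only when $\alpha$ is bounded below.
- We do not know whether the factor $\rho$ can be removed from the squared error bound at all sample sizes.
- Users who choose strategically which relations to reveal are outside the model.

## 7 Proofs

### 7.1 Proof of Theorem 1

Drop the index $j$, and fix $\theta\in[-b,b]^\kappa$ and a nonconstant $v$. The variables $X_i=e^{-u_i-b}$ are independent exponentials with rates $w_i=e^{\theta_i+b}\in[1,R]$. Let $\mathrm{rk}(i)$ be the rank of item $i$. Let $B_r$ be the set of the $r$ lowest-ranked items, and put $W_r=\sum_{i\in B_r}w_i\in[r,Rr]$. Given the items of higher rank, $\sigma(r)=i\in B_r$ with probability $w_i/W_r$. Also $\mathbb E[X_{\sigma(r)}\mid\sigma]=\sum_{q\ge r}1/W_q$.

Define
$$\Lambda(t)=\sum_ie^{-w_it},\qquad \mathcal V(t)=\min_c\sum_ie^{-w_it}(v_i-c)^2 .$$
For real $r\in[1,\kappa]$, let $t_r$ solve $\Lambda(t_r)=r/2$, and put
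$$V(r)=\mathcal V(t_r)/r,\qquad \phi(r)=\log(e\kappa/r).$$
Increasing $t$ by $s$ multiplies each of $\Lambda$ and $\mathcal V$ by a factor in $[e^{-Rs},e^{-s}]$. Hence $t_r\le\log(2\kappa/r)$ and $V(\kappa)\asymp\|\Pi v\|^2/\kappa$. For $q\le r$,
$$\frac1R\log\frac rq\le t_q-t_r\le\log\frac rq,\qquad \Big(\frac qr\Big)^{R-1}\le\frac{V(q)}{V(r)}\le\Big(\frac qr\Big)^{1/R-1}.\tag{4}$$
Call a positive function $\Psi$ *regular* if
$$(q/r)^R\lesssim\Psi(q)/\Psi(r)\lesssim(q/r)^{1/(2R)-1}\qquad(q\le r).$$
The functions $r^R$, $e^{-w_it_r}/r$, $V$, $\phi V$ and $\phi^2V$ are regular.

For $F:P\to\mathbb R$, put $g_F(r)=\mathbb E F(\tau^{-1}(r))$ and $\partial g_F(r)=g_F(r+1)-g_F(r)$. We identify sets with their indicators. Exchanging two incomparable nodes of ranks $r$ and $r+1$ is an involution on linear extensions. Therefore, with $x=\tau^{-1}(r)$ and $y=\tau^{-1}(r+1)$,
$$\partial g_F(r)=\mathbb E\big[(F(y)-F(x))\mathbf 1\{x<y\}\big].\tag{5}$$
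So $g_F$ is nondecreasing when $F$ is order-preserving. For an up-set $Y$, Chebyshev's sum inequality then gives
$$\sum_{x\in Y}(h_x-\tfrac12)\ge0.\tag{6}$$

Finally, let $\mu_x=\mathbb E\tau(x)$, and for any antichain $A$ put
$$M_A=\sum_{x\notin A}\phi(\mu_x)^2V(\mu_x).$$
Let $Z$ be the set of nodes that are neither low nor in $A_0$. The proof rests on four lemmas.

**Lemma 5.**

*(a) $\mathbb P(\mathrm{rk}(i)\le r)\asymp e^{-w_it_r}$ and $\mathbb P(\sigma(r)=i)\asymp e^{-w_it_r}/r$.*

*(b) For an absolute $c>0$, each of the events $\tau(x)\ge c\mu_x$ and $\kappa+1-\tau(x)\ge c(\kappa+1-\mu_x)$ has probability at least $3/4$.*

*(c) For regular $\Psi$, $\mathbb E\Psi(\tau(x))\asymp\Psi(\mu_x)$ and $\sum_{q\le r}\Psi(q)\asymp r\Psi(r)$.*

*Consequently $\mathbb P(i_x=i)\asymp e^{-w_it_{\mu_x}}/\mu_x$, $\mathrm{Var}(v_{\sigma(r)})\asymp V(r)$ and $\mathrm{Var}(v_{i_x})\asymp V(\mu_x)$.*

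**Lemma 6.** *For every antichain $A$, $I_P(\theta)[v]\lesssim M_A$.*

**Lemma 7.** *The Hessian $H=\nabla^2\Phi(\theta)$ is a graph Laplacian with nonnegative weights, and $H[v]\gtrsim M_{A_0}$.*

**Lemma 8.** *$\mathrm{Var}_\theta\langle v,T\rangle\lesssim M_{A_0}$.*

The derivative of $\mathbb E_\theta\langle v,T\rangle$ in direction $v$ is $H[v]$. The Cramér–Rao inequality and Lemmas 7 and 8 give $I_P(\theta)[v]\gtrsim M_{A_0}$.

Now let $A$ be a largest antichain. Put $a=|A_0\setminus A|$, and let $k$ be the number of low nodes in $A$. Since $|A|\ge|A_0|$, we have $a\le k+|Z|$. The up-set generated by these $k$ nodes contains no other node of $A$. Applying (6) to it gives
$$0\le-k(\tfrac12-\varepsilon^2)+a(\tfrac12-\varepsilon)+\tfrac12|Z|\le|Z|-a(\varepsilon-\varepsilon^2).$$
Every node that is not low has $\phi(\mu_x)^2V(\mu_x)\asymp V(\kappa)$. Hence
$$M_A\lesssim M_{A_0}+|Z|V(\kappa)\lesssim M_{A_0}.$$
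With Lemma 6 this gives $I_P(\theta)[v]\asymp M_A\asymp M_{A_0}$, which is (3) by Lemma 5.

By (4),
$$M_A\gtrsim N(P)\,\|\Pi v\|^2/\kappa.\tag{7}$$
For the reverse bound on the smallest eigenvalue, take $\theta=(b,-b,\dots,-b)$ and $v=e_1$. Then $\Lambda(t)\ge(\kappa-1)e^{-t}$, so $V(r)\le e^{-Rt_r}/r\le(r/\kappa)^{R-1}/\kappa$. This gives $M_A\lesssim N(P)/\kappa$. ∎

#### 7.1.1 Proof of Lemma 5

(a) By Markov's inequality, with probability at least $1/2$ fewer than $r$ of the other items have $X_k>t_r$. So $\mathbb P(\mathrm{rk}(i)\le r)\ge e^{-w_it_r}/2$.

For the upper bound, let $K$ be a sum of independent Bernoulli variables with means $e^{-w_kt}$, $k\in[\kappa]$. Then
$$\mathbb P(\mathrm{rk}(i)\le r\mid X_i=t)\le\mathbb P(K\le r)\le\mathbb Ee^{1-K/r}\le p_r(t):=e^{1-\Lambda(t)/(2r)} .$$
We have $p_r\le e$, and $p_r(t_r-s)\le\exp(1-e^s/4)$ for $s\ge0$. Splitting the integral at $t_r$ gives
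$$\int_0^\infty\psi(t)p_r(t)\,dt\lesssim\psi(t_r)\quad\text{for }\psi(t)=e^{-w_it}\text{ and for }\psi(t)=(1+t)^2\mathcal V(t).\tag{8}$$
This proves the first claim. The second follows from $\mathbb P(\sigma(r)=i)=\mathbb E[\mathbf 1\{i\in B_r\}w_i/W_r]$.

(b), (c) Let $U$ be uniform on the order polytope $\{U\in[0,1]^P:U_x\le U_y\text{ for }x<y\}$. The order of its coordinates is a uniform linear extension $\tau$. Their sorted values are independent of $\tau$ and are the order statistics of $\kappa$ independent uniforms [22].

By the Brunn–Minkowski inequality, $U_x$ is log-concave. A nonnegative log-concave variable satisfies $\mathbb EU_x^p\le C_p(\mathbb EU_x)^p$ for $p\ge1$ and for $-1<p<0$ [5, 8]. Since $\mathbb E[U_x\mid\tau]=\tau(x)/(\kappa+1)$, Jensen's inequality gives $\mathbb E\tau(x)^p\le C_p\mu_x^p$ for these $p$. The same argument applies to $\kappa+1-\tau(x)$.

Markov's inequality with $p=-1/2$ gives (b). The exponents $R$ and $1/(2R)-1$ give $\mathbb E\Psi(\tau(x))\lesssim\Psi(\mu_x)$. The reverse bound holds because $\tau(x)\in[c\mu_x,4\mu_x]$ with probability at least $1/2$. The estimate for sums follows directly from regularity.

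For the variances, write $\mathrm{Var}(Y)=\min_c\mathbb E(Y-c)^2$ and compare the laws pointwise. ∎

#### 7.1.2 Proof of Lemma 6

Let $Q$ be the set of nodes strictly above some node of $A$, and let $D=P\setminus(A\cup Q)$. Then $Q$ is an up-set, and $D$ is a down-set containing every node strictly below a node of $A$.

*Step 1: the antichain can be charged to its complement.* This step uses only that the utilities are independent and continuous. Let $z_i\in(0,1)$ be the quantile of $u_i$ in its own distribution. Let $\zeta_i$ be a square-integrable function of $z_i$ with mean zero, and put
$$\zeta_i^+=\zeta_i^2+4\,\mathbb E[\zeta_i^2]\,\mathbf 1\{z_i\ge1/4\}.$$
We claim that
$$\mathrm{Var}\,\mathbb E\Big[\sum_i\zeta_i\Bigm|G\Big]\le2\sum_i\mathbb E\big[\zeta_i^+\,(g_D+g_Q)(\mathrm{rk}(i))\big].\tag{9}$$

Let $\mathcal O$ consist of $G$ and the utilities at all nodes outside $A$. No relation joins two nodes of $A$. So the $\zeta_i$ are independent given $\mathcal O$, as well as unconditionally. By the law of total variance, the left side of (9) is at most
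$$\mathrm{Var}\,\mathbb E\Big[\sum_i\zeta_i\Bigm|\mathcal O\Big]=\sum_i\mathbb E\big(\mathbb E[\zeta_i\mid\mathcal O]\big)^2 .$$
The event that $i$ is placed outside $A$ contributes $\mathbb E[\zeta_i^2(g_D+g_Q)(\mathrm{rk}(i))]$ to the $i$-th term.

For the remaining event, fix the other utilities. Each feasible report $G$ that places $i$ in $A$ confines $z_i$ to an interval $J_G$. These reports contribute
$$\frac1{e(P)}\sum_G\frac1{|J_G|}\Big(\int_{J_G}\zeta_i\Big)^2 .$$
Each summand is at most $\int_{J_G^c}\zeta_i^+$. If $|J_G|\ge1/2$, this follows from $\int\zeta_i=0$ and Cauchy–Schwarz on $J_G^c$. Otherwise the summand is at most $\mathbb E\zeta_i^2$, while $|J_G^c\cap[1/4,1]|\ge1/4$.

It remains to count the reports with $z\notin J_G$, where $z$ gives item $i$ some rank $q$. Consider the reports whose lowest available rank for $i$ is $r+1\ge2$. They correspond to the linear extensions with $\tau^{-1}(r)<\tau^{-1}(r+1)\in A$. By (5), there are at most $e(P)(g_D(r)-g_D(r+1))$ of these. Summing over $r\ge q$, at most $e(P)g_D(q)$ intervals lie above $z$. Symmetrically, at most $e(P)g_Q(q)$ lie below $z$. This proves (9).

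*Step 2: centering the likelihood score.* The likelihood score of $G$ in direction $v$ is $\mathbb E[\sum_iv_i(1-w_iX_i)\mid G]$. Put
$$m(t)=\sum_ie^{-w_it}v_i/\Lambda(t),\qquad \eta(t)=t\,m(t).$$
The vector field $(\eta(X_i))_i$ is tangent to the hyperplanes $X_i=X_k$ and $X_i=0$. The divergence theorem therefore gives $\mathbb E[\sum_i(\eta'(X_i)-w_i\eta(X_i))\mid\sigma]=0$. So the likelihood score equals $\mathbb E[\sum_i\zeta_i\mid G]$, where, as a function of $t=X_i$,
$$\zeta_i=(v_i-m(t))(1-w_it)-t\,m'(t).$$
Integration by parts shows that $\mathbb E\zeta_i=0$.

The derivative $-m'(t)$ is the covariance of $v$ and $w$ under the weights $e^{-w_it}/\Lambda(t)$. Hence $m'^2\le R^2\mathcal V/\Lambda$, and $\sum_ie^{-w_it}\zeta_i^2\lesssim(1+t)^2\mathcal V(t)$. Integrating gives $\sum_i\mathbb E\zeta_i^2\lesssim\mathcal V(0)$. Since $z_i=e^{-w_it}\ge1/4$ forces $t\le\log4$, we obtain
$$\sum_iw_ie^{-w_it}\zeta_i^+\lesssim(1+t)^2\mathcal V(t).\tag{10}$$

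*Step 3: the two terms of (9).* By (8), (10) and Lemma 5(c),
$$\sum_i\mathbb E[\zeta_i^+\mathbf 1\{\mathrm{rk}(i)\le r\}]\lesssim r\phi(r)^2V(r)\lesssim\sum_{q\le r}\phi(q)^2V(q).$$
The function $g_D$ is nonincreasing, so it is a nonnegative combination of the indicators $\mathbf 1\{\cdot\le r\}$. The $D$ term is therefore at most a constant times
$$\sum_qg_D(q)\phi(q)^2V(q)=\sum_{x\in D}\mathbb E(\phi^2V)(\tau(x))\lesssim M_A.$$

For the $Q$ term, put $\bar g(s)=\mathbb E\,g_Q(1+\mathrm{Bin}(\kappa-1,s))$. This function is nondecreasing, and its integral over $[0,1]$ is $|Q|/\kappa$. All rates are at least one, so $\mathbb E[g_Q(\mathrm{rk}(i))\mid X_i=t]\le\bar g(e^{-t})$. By (10) and Chebyshev's integral inequality, the $Q$ term is at most a constant times
$$\mathcal V(0)\int_0^1\log^2(e/s)\,\bar g(s)\,ds\lesssim|Q|V(\kappa).$$
By (6), at least a third of the nodes of $Q$ have $h_x\ge1/4$. Hence $|Q|V(\kappa)\lesssim M_A$. ∎

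#### 7.1.3 Proof of Lemma 7

The high nodes form an up-set, and so do the high nodes together with $A_0$. The function $f-h$ is zero on the high nodes and lies in $(-1,0)$ on the antichain $A_0$. Elsewhere it equals $\log h-h$, which is below $-1$ and increasing in $h$. So $f-h$ is order-preserving, and so is $f$.

*Step 1: reduction to a sum over ranks.* We have
$$\partial_i\Phi=g_f(\kappa)-\sum_{r<\kappa}\partial g_f(r)\,\mathbb P(\mathrm{rk}(i)\le r).$$
For $k\ne i$, differentiation gives $H_{ik}=-\sum_r\partial g_f(r)c_{ik}(r)$, where
$$c_{ik}(r)=\int_0^\infty t\,w_iw_ke^{-(w_i+w_k)t}\,\mathbb P\big(\#\{l\ne i,k:X_l>t\}=r-1\big)\,dt .$$
The rows of $H$ sum to zero by shift invariance, so $H$ is a Laplacian.

The integral equals $w_k\mathbb E[X_i\mathbf 1\{\sigma(r+1)=i,\ k\in B_r\}]$. We have $\mathbb E[X_{\sigma(r+1)}\mid\sigma]\gtrsim\log(\kappa/r)$. The Markov argument of Lemma 5(a) gives $\mathbb P(i,k\in B_{r+1})\ge e^{-(w_i+w_k)t_r}/2$. Thus
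$$c_{ik}(r)\gtrsim r^{-1}\log(\kappa/r)\,e^{-(w_i+w_k)t_r}.$$
Since $\sum_{i<k}e^{-(w_i+w_k)t}(v_i-v_k)^2=\Lambda(t)\mathcal V(t)$,
$$H[v]\gtrsim\Gamma:=\sum_{r<\kappa}\partial g_f(r)\,r\log(\kappa/r)\,V(r).$$
We will use summation by parts: if $\psi(0)=\psi(\kappa)=0$, then
$$\sum_{r<\kappa}\psi(r)\,\partial g_F(r)=-\sum_xF(x)\,\mathbb E[\psi(\tau(x))-\psi(\tau(x)-1)].\tag{11}$$

*Step 2: middle and high nodes.* Put $\chi(s)=s^R(1-s)$ and $\Gamma_0(F)=\kappa\sum_{r<\kappa}\chi(r/\kappa)\,\partial g_F(r)$. By (4) and (5), $\Gamma\ge V(\kappa)\Gamma_0(h)$.

Take a non-maximal node $x$, and condition on the relative order of all other nodes. Then $\tau(x)$ is uniform on an interval of $n_x$ ranks, whose largest element we call $m_x$. The node of the next rank is above $x$ in $P$ exactly when $\tau(x)=m_x$. Every $y>x$ has $\tau(y)\ge m_x+1$, so $h_y-h_x\ge\mathbb En_x/(2\kappa+2)$. By (5) and Cauchy–Schwarz,
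$$\Gamma_0(h)\ge\frac13\sum_x\mathbb E[n_x]\,\mathbb E\Big[\frac{\chi(m_x/\kappa)}{n_x}\Big]\ge\frac13\sum_x\Big(\mathbb E\sqrt{\chi(m_x/\kappa)}\Big)^2,\tag{12}$$
where the sums run over non-maximal nodes. The window size $n_x$ has cancelled, which is what makes the bound uniform over posets.

A middle node $x\notin A_0$ lies below some middle node $y$, and $\tau(x)\le m_x<\tau(y)$. By Lemma 5(b), $\chi(m_x/\kappa)\gtrsim1$ with probability at least $1/2$. Each such node therefore contributes a constant to (12).

For the high nodes, let $F=(h-1+2\varepsilon)_+$. Since $h-F$ is order-preserving, $\Gamma_0(h)\ge\Gamma_0(F)$. We have $-\chi'(s)\ge1-2R(1-s)$. For $\varepsilon\le1/(12R)$, (11) gives
$$\Gamma_0(F)\ge\sum_xF(x)\big(1-3R(1-h_x)\big)\ge\frac\varepsilon2\,\#\{\text{high nodes}\}.$$
Together these bounds give $\Gamma\gtrsim|Z|V(\kappa)$.

*Step 3: low nodes.* Put
$$Y(r)=\sum_{q\le r}\phi(q)V(q),\qquad \psi(r)=Y(r)-(r/\kappa)^{R+1}Y(\kappa).$$
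Then $\psi(r)\lesssim r\log(\kappa/r)V(r)$. For $r\le\kappa/2$ this follows from $\psi\le Y$ and Lemma 5(c). For larger $r$, use $\psi(r)\le Y(\kappa)(1-(r/\kappa)^{R+1})$. So the expression (11) with $F=f$ is at most a constant times $\Gamma$.

By Lemma 5(c) and (4), with constants $c$ and $C$ that do not depend on $\varepsilon$,
$$\mathbb E[\psi(\tau(x))-\psi(\tau(x)-1)]\ge c\,\phi(\mu_x)V(\mu_x)-C\Big(\frac{\mu_x}\kappa\Big)^RV(\kappa)\ge\Big(c-C\frac{\mu_x}\kappa\Big)\phi(\mu_x)V(\mu_x).$$
Fix $\varepsilon$ so small that the last bracket exceeds $c/2$ for low nodes. These nodes have $-f(x)\asymp\phi(\mu_x)$. The nodes of $A_0$ contribute zero to (11), and each node of $Z$ contributes $O(V(\kappa))$ in absolute value. Therefore
$$\sum_{x\text{ low}}\phi(\mu_x)^2V(\mu_x)\lesssim\Gamma+|Z|V(\kappa).$$
Combining this with Step 2 gives $M_{A_0}\lesssim\Gamma$. ∎

#### 7.1.4 Proof of Lemma 8

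Write $\langle v,T\rangle=\sum_ra_rv_{\sigma(r)}$, where $a_r=f(\tau^{-1}(r))$ is independent of $\sigma$. Put $\beta_r=\mathbb Ea_r^2$. By Lemma 5(c),
$$\sum_r\beta_rV(r)=\sum_xf(x)^2\,\mathbb EV(\tau(x))\lesssim M_{A_0}.$$
We condition on $\tau$ and bound both terms in the law of total variance by a constant times this sum.

*Step 1: randomness of the ranking.* We show that, for arbitrary functions $F_r$ on the items,
$$\mathrm{Var}\sum_rF_r(\sigma(r))\lesssim\sum_r\mathbb EF_r(\sigma(r))^2.\tag{13}$$
Applied to $F_r(i)=a_r(v_i-\bar v_r)$ with $\bar v_r=\mathbb Ev_{\sigma(r)}$, this bounds the mean conditional variance as required.

Let $Y_r=\sum_{i\in B_r}w_iF_r(i)/W_r$. As $r$ decreases, the variables $F_r(\sigma(r))-Y_r$ are martingale differences, so their sum satisfies the bound in (13).

To $\sum_rY_r$ we apply the Efron–Stein inequality. We compare it with its value when item $k$ is moved to the top, which does not depend on $X_k$. This move changes $B_r$ only for $\mathrm{rk}(k)\le r<\kappa$, where it replaces $k$ by $\sigma(r+1)$. It changes $Y_r$ by at most $R(|F_r(k)|+b_r)/r$, where $b_r=|F_r(\sigma(r+1))|+2|Y_r|$. Hence
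$$\mathrm{Var}\sum_rY_r\lesssim\mathbb E\sum_q\Big(\sum_{q\le r<\kappa}\frac{b_r}r\Big)^2+\sum_k\mathbb E\Big(\sum_{r\ge\mathrm{rk}(k)}\frac{|F_r(k)|}r\Big)^2 .$$
By Hardy's inequality, the first term is at most $4\sum_r\mathbb Eb_r^2$. Lemma 5(a) and Jensen's inequality give $\mathbb Eb_r^2\lesssim\mathbb EF_r(\sigma(r))^2$.

For the second term, fix $k$ and put $y_r=|F_r(k)|(e^{-w_kt_r}/r)^{1/2}$. Expand the square and use Lemma 5(a) and (4). The $k$-th summand is at most a constant times
$$\sum_{q\le r}\frac{y_qy_r}{\sqrt{qr}}\Big(\frac qr\Big)^{1/(2R)}\le\sum_{q\le r}\Big(\frac{y_q^2}r+\frac{y_r^2}q\Big)\Big(\frac qr\Big)^{1/(2R)}\lesssim\sum_ry_r^2 .$$
Summing over $k$ proves (13).

*Step 2: randomness of the linear extension.* Let $a_{\le r}=\sum_{q\le r}a_q$. Since $a_{\le\kappa}$ is constant, the conditional mean $\sum_ra_r\bar v_r$ equals a constant minus $\sum_{r<\kappa}(\bar v_{r+1}-\bar v_r)a_{\le r}$.

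Pairing the two orders in which two items can occupy ranks $r+1$ and $r$ gives
$$\bar v_{r+1}-\bar v_r=\mathcal B_r(v,w):=\mathbb E\sum_{i<k\in B_{r+1}}\frac{w_iw_k(v_i-v_k)(w_i-w_k)}{W_{r+1}(W_{r+1}-w_i)(W_{r+1}-w_k)} .$$
Here $\mathcal B_r$ is a positive semidefinite bilinear form in the two differences, with the weights held fixed. The same identity for $v=w$ telescopes to $\sum_r\mathcal B_r(w,w)\le R$. Also
$$\mathcal B_r(v,v)\le\mathbb E(v_{\sigma(r+1)}-v_{\sigma(r)})^2/r\lesssim V(r)/r.$$
The triangle and Cauchy–Schwarz inequalities now give
$$\mathrm{Var}\sum_ra_r\bar v_r\lesssim\sum_{r<\kappa}\frac{V(r)}r\,\mathrm{Var}(a_{\le r}).\tag{14}$$

Take $U$ as in Section 7.1.1. Put $s=r/\kappa$ and $K=\#\{x:U_x\le s\}$. Then $K\sim\mathrm{Bin}(\kappa,s)$ is independent of $\tau$, and $a_{\le K}=\sum_xf(x)\mathbf 1\{U_x\le s\}$. Write $\pi_{\kappa,q}(s)=\binom\kappa qs^q(1-s)^{\kappa-q}$. A telescoping sum gives
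$$\nu_q:=\mathbb E[(K-r)\mathbf 1\{K\ge q\}]=\mathbb E[(r-K)\mathbf 1\{K<q\}]=(1-s)\,q\,\pi_{\kappa,q}(s).$$

The order polytope is closed under coordinatewise minimum and maximum. By the continuous FKG inequality [16], the indicators $\mathbf 1\{U_x\le s\}$ have nonnegative covariances. Using $2f(x)f(y)\le f(x)^2+f(y)^2$,
$$\mathrm{Var}(a_{\le K})\le\sum_xf(x)^2\,\mathrm{Cov}(\mathbf 1\{U_x\le s\},K)=\sum_q\beta_q\nu_q .$$
Cauchy–Schwarz on the $|K-r|$ terms between $r$ and $K$ gives $\mathbb E(a_{\le K}-a_{\le r})^2\le\sum_q\beta_q\nu_q$. Therefore
$$\mathrm{Var}(a_{\le r})\le4\sum_q\beta_q\,q\,\pi_{\kappa,q}(r/\kappa).$$

In view of (14), it remains to check that $\sum_r(q/r)V(r)\pi_{\kappa,q}(r/\kappa)\lesssim V(q)$. By (4), $(q/r)V(r)/V(q)\le(r/q)^p$, with $p=\lceil R\rceil$ when $r\ge q$ and $p=-2$ when $r<q$. The second case forces $q\ge2$. In both cases
$$(r/q)^p\pi_{\kappa,q}(r/\kappa)\lesssim\pi_{\kappa+p,q+p}(r/\kappa).$$
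The function on the right is unimodal, is at most one, and has integral $1/(\kappa+p+1)$ over $[0,1]$. Its sum over $r$ is therefore at most 3. ∎

### 7.2 Proof of Theorem 2

Let $\Phi=\sum_j\Phi_j$, with Hessian $H(\theta)$. Let $M(\theta)$ be the sum over users of the quadratic forms $M_{A_0}$, and put $M^*=M(\theta^*)$. By Lemma 7 and (7), $H(\theta)\gtrsim M(\theta)\gtrsim L$ throughout $[-b,b]^d$.

Suppose the entries of $\theta-\theta^*$ lie in an interval of length $\delta\le2/\rho$. The products $w_it_r$ are unchanged when all rates are rescaled, and $t_r$ decreases when a rate increases. So $w_it_r\le e^\delta w_i^*t_r^*$. Since $w_i^*t_r^*\le R\rho$, it follows that
$$H(\theta)\gtrsim M(\theta)\gtrsim M^*.\tag{15}$$

Let $\xi=\sum_j(T_j-\mathbb ET_j)$, which is orthogonal to the all-ones vector. Put $\Xi^2=\xi^\top(M^*)^\dagger\xi$. Lemma 8 gives $\mathbb E\Xi^2\lesssim d$.

Let $\Delta=\widetilde\theta-\theta^*$. Take a nondecreasing 1-Lipschitz function $\psi$ with $\psi(0)=0$, and put $y_i=\psi(\Delta_i)$. Both $\widetilde\theta-y$ and $\theta^*+y$ lie in the box. Optimality in (2) gives
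$$E(y):=\langle\nabla\Phi(\widetilde\theta)-\nabla\Phi(\theta^*),y\rangle\le\langle\xi,y\rangle\le\Xi\sqrt{M^*[y]} .$$

*Squared error.* Take $y=\Delta$, so that $E(\Delta)=\int_0^1H(\theta^*+s\Delta)[\Delta]\,ds$. The bound (15) applies for $s\le c/\rho$, so $E(\Delta)\gtrsim M^*[\Delta]/\rho$. Consequently
$$\lambda_2(L)\|\Pi\Delta\|_2^2\lesssim E(\Delta)\lesssim\rho\,\Xi^2 .$$
Since $\Pi\Delta=\widehat\theta-\theta^*$, taking expectations proves the first bound.

*Absolute error.* Let $m$ be a median of the entries of $\Delta$, and let $\mathrm{cl}$ denote clipping to $[-1/\rho,1/\rho]$. Take $\psi(t)=\mathrm{cl}(t-m)-\mathrm{cl}(-m)$. To bound $E(y)$ from below, integrate the Hessian from $\theta^*$ to $\theta^*+y$, and then on to $\widetilde\theta$.

By (15), the first segment contributes at least a constant times $M^*[y]$. The second contributes a nonnegative amount, because $H$ is a Laplacian and both $y_i$ and $\Delta_i-y_i$ are nondecreasing functions of $\Delta_i$. Thus $L[y]\lesssim M^*[y]\lesssim\Xi^2$.

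A vector $z$ with median zero satisfies $\|z\|_2^2\le2\|\Pi z\|_2^2$. Using this and $|t|\le|\mathrm{cl}(t)|+\rho t^2$,
$$\|\Pi\Delta\|_1\le2\|\Delta-m\mathbf 1\|_1\lesssim\Xi\sqrt{\frac d{\lambda_2(L)}}+\frac{\rho^2\Xi^2}{\lambda_2(L)} .$$
Taking expectations proves the second bound, since $\lambda_2(L)\ge\rho^4$.

*Computation.* A uniform linear extension can be sampled exactly in expected time $O(\kappa^3\log\kappa)$ [12]. With polynomially many samples, we estimate all heights within $1/(4\kappa_j+4)$, with total failure probability at most $1/n$. Failure is harmless, because errors are bounded and $N\lesssim nd$.

On success, the quantities $h_x$, $1-h_x$, and $h_y-h_x$ for $x<y$ are all estimated within a factor of two. Using the estimates in (1) therefore changes only constants in Section 7.1, provided $\varepsilon$ is small enough.

Simulating the users at $\theta$ gives a polynomially bounded unbiased estimate of the gradient in (2). Projected stochastic gradient descent reaches expected suboptimality at most one in polynomially many steps. Since $H\gtrsim L$, this adds $O(1/\lambda_2(L))$ to the expected squared error after centering. ∎

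### 7.3 Proof of Theorem 3

Let $\delta=c\sqrt{d/N}\le c/\rho$, with $c=c(b)$ small. Form $\lfloor d/4\rfloor$ groups of two pairs of items, and give the leftover items utility zero. In each group, designate one pair as weak and the other as strong. Weak items have utility $-b+\delta$. The strong pair of group $a$ has utilities $b-\delta\pm s_a$, with $|s_a|\le\delta$. All these vectors belong to $\Omega_b$.

Let $k_j$ be the number of weak items in $S_j$. For user $j$ we have $r/2=\Lambda(t_r)\ge k_j\exp(-e^\delta t_r)$. A strong item $i\in S_j$ therefore satisfies
$$e^{-w_it_r}\le\Big(\frac r{k_j+1}\Big)^{Re^{-3\delta}}\lesssim\Big(\frac r{k_j+1}\Big)^R,$$
where the last step uses $\delta\rho\lesssim1$. By Lemma 6, throughout the family,
$$I_{P_j}(\theta)[e_i]\lesssim\frac{N_j}{\kappa_j}\Big(\frac{\kappa_j}{k_j+1}\Big)^R .$$

Choose the weak pairs by independent fair coins. Then $k_j$ is a sum of at most $\kappa_j$ independent variables in $[0,2]$, with mean at least $(\kappa_j-3)/2$. Hoeffding's inequality gives $\mathbb E(\kappa_j/(k_j+1))^R\lesssim1$.

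So for some choice of weak pairs, the bounds above sum to $O(N)$ over all users and strong items. Fix that choice. At least half of the coordinates $s_a$ then have total Fisher information $O(N/d)$, uniformly over the family.

Total variation along a path is at most half the integral of the square root of the Fisher information. Changing one of these coordinates from $-\delta$ to $\delta$ therefore moves the law of the data by at most $1/2$, if $c$ is small. Assouad's lemma gives $\ell_1$ risk at least a constant times $d\delta$. ∎

### 7.4 Proof of Theorem 4

Let $p$ and $F$ be the density and distribution function of the noise, and let $p_i$ and $F_i$ be their shifts by $\theta_i$. Since $\log p$ is Lipschitz, $p_i\asymp p$. Permuting a bounded number of labels thus changes the joint density by a bounded factor.

*Lower bound.* By the last observation, each item is placed outside a largest antichain with probability of order $N_j/\kappa_j$. Its likelihood score is bounded, so (9) gives $I_{P_j}(\theta)[e_i]\lesssim N_j/\kappa_j$. Apply the argument of Section 7.3 with $\delta=c\min\{1,\sqrt{d/N}\}$, and then Jensen's inequality.

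*Upper bound.* Let $A$ be a largest antichain, with $Q$ and $D$ as in Section 7.1.2. Use (2) with $f=h$ on $Q$, $f=0$ on $A$, and $f=h-1$ on $D$. Then $f-h$ is order-preserving and $\mathbb E\|\xi\|_2^2\le N$.

The Hessian has the same form as in Section 7.1.3, now with
$$c_{ik}(r)=\int p_i(u)p_k(u)\,\mathbb P\big(\#\{l\ne i,k:u_l<u\}=r-1\big)\,du .$$
These numbers are comparable across pairs, again by permuting labels. Log-concavity makes $p\circ F^{-1}$ concave, so $p\gtrsim F(1-F)$. Hence
$$\sum_{i\ne k}c_{ik}(r)=\mathbb E\sum_{k\in B_r}\frac{p_k}{F_k}(u_{\sigma(r+1)})\gtrsim r\,\mathbb E[1-F(u_{\sigma(r+1)})]\gtrsim\frac{r(\kappa-r)}\kappa .$$
The last step uses Markov's inequality, which gives $\mathbb P(1-F(u_{\sigma(r+1)})\le s)\lesssim\kappa s/(\kappa-r)$. It follows that $H\gtrsim\Gamma_0(h)\Pi/\kappa$, where $\Gamma_0$ is now formed with $\chi(s)=s(1-s)$.

For this $\chi$, (11) gives
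$$\Gamma_0(h)=\frac{2(\kappa+1)}\kappa\sum_x(h_x-\tfrac12)^2 .$$
This is at least a constant times the number of low and high nodes. Inequality (12) accounts for the middle nodes outside $A_0$. Therefore $\Gamma_0(h)\gtrsim\kappa-|A_0|\ge\kappa-\mathrm{wd}(P)$.

Summing over users gives $H\gtrsim L$. Optimality in (2) then yields $\|\widehat\theta-\theta^*\|_2\lesssim\|\xi\|_2/\lambda_2(L)$, which proves the claim. ∎
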